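# Certifying Without Uniform Bands: An Elementary Proof of Selected-Policy Coverage for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Park, and Hanasusanto use held-out sample paths to bound the optimality gap of a learned policy for a multistage stochastic program. We give an elementary proof of their coverage theorem, with the same assumptions and constants, for both of their evaluation margins. The original argument relies on concentration of the sample variance, proved by the entropy method. We replace that step with one integration and a quadratic bound on the logarithm. We also verify the theorem's calibration hypothesis for both of their constructions. A comparison with one fixed policy reduces this verification to scalar sums, so it needs no uniform confidence band, query cover, or quadratic-form inequality. Every concentration inequality that we use is proved in full. The argument also justifies smaller margins and calibration corrections.

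## 1 Introduction

Multistage stochastic programs (MSPs) describe decisions that must be made while uncertainty is gradually revealed. Simulation estimates the cost of a given policy, but the optimal cost is usually out of reach. A user therefore needs a separate bound on the difference between the two.

Fang, Park, and Hanasusanto, henceforth FPH, construct such a bound from recorded paths. A calibration sample determines a penalized perfect-information benchmark, and an evaluation sample measures the policy's distance from it. Their Theorem 4 states that the resulting report covers the optimality gap with probability at least $1-\delta-\alpha$. We take this as their main theorem, since their calibration results lead to it and their stopping rule follows from it. Their results on policy gradients are logically separate and are not treated here.

The printed proof is short because it cites substantial results. For evaluation, it uses the empirical Bernstein inequality of Maurer and Pontil (2009). For calibration, it uses either a confidence band over all queries of the perfect-information optimizer or a tail bound for quadratic forms.

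Two observations remove these ingredients. First, a certain product of the observations obeys Markov's bound even when its parameter is chosen after seeing the data. We can therefore tune that parameter to the sample variance, and the population variance never appears. Second, the benchmark is a minimum, so it is at most the penalized cost of any fixed policy. Estimation error matters only along that policy and the selected one, and only on average.

**Contributions.**

1. We prove the coverage theorem from calculus and independence. The proof also allows the user to report the smaller of the two margins.
2. We verify its calibration hypothesis for the band and binary constructions by one comparison argument. The band construction no longer needs a coverable query domain or a response that is Lipschitz in the query. The binary radius no longer depends on the horizon.

Table 1 compares the two proofs once their citations are unfolded.

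*Table 1: Ingredients of the two proofs.*

| Step | FPH and the results they cite | This paper |
|---|---|---|
| Empirical Bernstein margin | Bennett's inequality, the entropy method for self-bounding functions, a fourth-moment lemma, and a union bound | One integration and a bound on $\log$ |
| Hoeffding margin | Hoeffding's inequality | The same, with its proof |
| Band calibration | Query cover, Lipschitz extension, and Hoeffding's inequality for each stage, cell, and query | One scalar sum per stage |
| Binary calibration | Tail bound for subgaussian quadratic forms | One scalar sum |

## 2 Related Work

**Empirical Bernstein bounds.** Audibert et al. (2009) and Maurer and Pontil (2009) combine a bound involving the true variance with a confidence bound for that variance. Maurer and Pontil obtain the latter from a self-bounding inequality of Maurer (2006). Recent extensions keep this two-step plan (Martinez-Taboada and Ramdas, 2026). The martingale bounds of Howard et al. (2021) and Waudby-Smith and Ramdas (2024) avoid it, but they use sequential prediction errors in place of the ordinary sample variance. They therefore give margins different from the one in FPH.

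**Products optimized in hindsight.** Our Lemma 1 is a known result. It was conjectured by Wang and Zhao (2003) and Gaffke (2005), and proved by Ming et al. (2026). Ming et al. show that normalized elementary symmetric polynomials form a demi-supermartingale, which they stop at its first crossing. We borrow their first-crossing idea, which belongs to the theory of demimartingales (Newman and Wright, 1982). We apply it directly in the product's parameter, without symmetric polynomials. Zhu and Duchi (2026) study the same statistic through leave-one-out duality. Our argument also has a leave-one-out form and may overlap with theirs, so we claim no priority for the lemma or its proof.

The logarithmic estimate that turns Lemma 1 into a margin is also of a familiar kind. Relatives include the refined arithmetic–geometric mean inequality of Cartwright and Field (1978), the exponential inequalities of Fan et al. (2015), and the empirical-likelihood bound of Gupta et al. (2026, Lemma 2.2). Our contribution in this part is the short, complete route to the margin that FPH use.

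**Information relaxation and optimal values.** Mean-zero penalties and the resulting weak duality are due to Rogers (2007) and Brown et al. (2010). The estimators and corrected gaps below are those of FPH, whose binary radius comes from Hsu et al. (2012). In static stochastic programming, it is well known that a lower confidence bound on the optimum needs concentration only at an optimal solution. See Guigues et al. (2017), and Mak et al. (1999) for the bound in expectation. We carry this idea over to estimated multistage penalties.

## 3 Problem Setup and Proof Overview

Let $\xi=(\xi_1,\dots,\xi_{T+1})$ be an exogenous sample path, and let $z_t$ be a fixed summary of $\xi_{1:t}$. The initial state depends only on $\xi_1$. A decision $x_t\in\mathcal X_t(s_t,z_t)$ leads to the state $s_{t+1}=f_t(s_t,x_t,\xi_{t+1})$. Write $\mathcal X^{\rm PI}(\xi)$ for the set of decision sequences feasible along $\xi$, and $C(x,\xi)=\sum_t c_t(s_t,x_t,\xi_{t+1})$ for their cost.

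Let $\Pi$ contain the feasible policies with integrable cost whose stage-$t$ decisions depend only on $\xi_{1:t}$. Set
$$
J(\pi)=\mathbb E\,C(x^\pi,\xi),\qquad V^\star=\inf_{\pi\in\Pi}J(\pi).
$$
As in FPH, $V^\star$ is finite and all maps are measurable. The training information $\mathcal G_{\rm fit}$ determines a policy $\widehat\pi\in\Pi$ and all design choices. We condition on $\mathcal G_{\rm fit}$ throughout.

Let $\mathcal G_{\rm cal}$ also include the calibration sample. It determines a statistic $G$ of a fresh path and solver seed, with mean $\mu_G=\mathbb E[G\mid\mathcal G_{\rm cal}]$. For $\alpha,\delta\in(0,1)$, the hypotheses of the coverage theorem are as follows.

- **(C1)** On an event $\mathcal E_{\rm cal}\in\mathcal G_{\rm cal}$ of probability at least $1-\delta$, we have $\mu_G\ge J(\widehat\pi)-V^\star$.
- **(C2)** On $\mathcal E_{\rm cal}$, we have $0\le A_G\le G\le B_G$ almost surely, with finite $\mathcal G_{\rm cal}$-measurable endpoints.
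- **(C3)** Given $\mathcal G_{\rm cal}$, the evaluation statistics $G_1,\dots,G_n$, $n\ge2$, are independent copies of $G$.

Let $\overline G$ be the sample mean, $S_G^2=(n-1)^{-1}\sum_i(G_i-\overline G)^2$, and $W_G=B_G-A_G$. The two margins are
$$
R_{\rm H}(\alpha)=W_G\sqrt{\frac{\log(2/\alpha)}{2n}},\qquad
R_{\rm EB}(\alpha)=\sqrt{\frac{2S_G^2\log(2/\alpha)}{n}}+\frac{7W_G\log(2/\alpha)}{3(n-1)}.
$$
The report $U_{\alpha,\delta}$ is $\overline G$ plus one of these margins. It may be rounded upward, or replaced by $+\infty$ if a computation fails.

Section 4 derives coverage from (C1)–(C3). Section 5 verifies (C1) and (C2) for the constructions of FPH.

## 4 Certifying the selected policy

### 4.1 Choosing a parameter after seeing the data

For each fixed $\lambda$, the product below has mean one, so Markov's inequality bounds its tail. The same bound holds for its maximum.

**Lemma 1** (Maximal inequality; Ming et al., 2026)**.** *Let $Y_1,\dots,Y_n$ be independent and nonnegative with mean one, and let $M(\lambda)=\prod_i(1-\lambda+\lambda Y_i)$. For $\alpha\in(0,1)$,*
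$$
\mathbb P\Big\{\max_{0\le\lambda\le1}M(\lambda)\ge1/\alpha\Big\}\le\alpha .
$$

Appendix A.1 proves this by integrating $M'$ up to the first crossing of $1/\alpha$. Expanding the logarithm of each factor about the sample mean then produces the sample variance.

**Proposition 1** (Empirical Bernstein margin)**.** *Let $G_1,\dots,G_n\le B_G$ be independent with common finite mean $\mu_G$, and let $\widehat\sigma^2=n^{-1}\sum_i(G_i-\overline G)^2$. With probability at least $1-\alpha$,*
$$
\mu_G-\overline G\le R_*(\alpha):=\sqrt{\frac{2\widehat\sigma^2\log(1/\alpha)}{n}}+\frac{(B_G-\overline G)\log(1/\alpha)}{n}. \tag{1}
$$

Appendix A.2 gives the calculation. Compared with $R_{\rm EB}$, this margin has $1$ in place of $7/3$ and $\log(1/\alpha)$ in place of $\log(2/\alpha)$.

### 4.2 From margins to coverage

**Theorem 1** (Selected-policy coverage)**.** *Under (C1)–(C3), for any $\widehat\pi\in\Pi$ selected using $\mathcal G_{\rm fit}$,*
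$$
\mathbb P\Big\{J(\widehat\pi)-V^\star\le\overline G+\min\{R_{\rm H}(\alpha),R_{\rm EB}(\alpha)\}\ \Big|\ \mathcal G_{\rm fit}\Big\}\ge1-\delta-\alpha. \tag{2}
$$
*In particular, either evaluation rule gives*
$$
\mathbb P\{J(\widehat\pi)-V^\star\le U_{\alpha,\delta}\mid\mathcal G_{\rm fit}\}\ge1-\delta-\alpha. \tag{3}
$$
*The report $\overline G+R_*(\alpha)$ has the same guarantee.*

Statement (3) is Theorem 4 of FPH, for an arbitrary statistic satisfying their hypotheses. Appendix A.3 contains the proof.

## 5 Calibrating against one comparison policy

### 5.1 The corrected gap

A query $a=(s,x,\xi_{1:t})$ lists a state, a decision, and a history. Let $\mathcal A_t$ contain all stage-$t$ queries of feasible decision sequences. For continuation functions $v_t$ fixed during training, with $v_{T+1}=0$, define the response
$$
H_t(a,w)=c_t(s,x,w)+v_{t+1}\big(f_t(s,x,w),(\xi_{1:t},w)\big).
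$$
Assume that $\xi_{t+1}$ has conditional law $\overline K_t(\cdot\mid z_t)$ given $\xi_{1:t}$, and put $Q_t(a,z)=\int H_t(a,w)\overline K_t(dw\mid z)$.

Independent calibration paths $\xi^1,\dots,\xi^N$, distributed as $\xi$, give an estimate $\widehat Q_t$. For a decision sequence $x$ with queries $a_t$, the penalized cost is
$$
\widehat F(x,\xi)=C(x,\xi)+\sum_t\big[\widehat Q_t(a_t,z_t)-H_t(a_t,\xi_{t+1})\big].
$$
Both constructions have the form $G=D+\kappa$. Here $D$ is $\widehat F(x^{\widehat\pi},\xi)$ minus a certified lower bound on $\inf_{x\in\mathcal X^{\rm PI}(\xi)}\widehat F(x,\xi)$, and $\kappa\ge0$ is a calibration correction. The band construction of FPH also subtracts a radius from $\widehat Q_t$, but this shift does not depend on $x$ and cancels from $D$. We use only the consequence that, almost surely,
$$
G\ge\widehat F(x^{\widehat\pi},\xi)-\widehat F(x,\xi)+\kappa(\xi)\qquad\text{for every }x\in\mathcal X^{\rm PI}(\xi). \tag{4}
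$$

**Band construction.** Assume that, for almost every $w=\xi_{t+1}$, all values $H_t(a,w)$ with $a\in\mathcal A_t$ lie in a fixed interval of length $W_t$. Assume also that
$$
|Q_t(a,z)-Q_t(a,z')|\le L_{z,t}\|z-z'\|^{\tau_t}
$$
for $a\in\mathcal A_t$ and $z,z'$ in the support of $z_t$, where $\tau_t\in(0,1]$.

Fix a finite partition of the domain of $z_t$ into cells of diameter at most $h$. Let $N_{t,B}$ count the indices $i$ with $z_t^i\in B$. For $z\in B$, the estimate $\widehat Q_t(a,z)$ averages $H_t(a,\xi_{t+1}^i)$ over these indices. In an empty cell it is the midpoint of the response interval. Set $\kappa=2\sum_t\beta_t(z_t)$, where, for $z\in B$,
$$
\beta_t(z)=\begin{cases}
\min\Big\{W_t,\ L_{z,t}h^{\tau_t}+W_t\sqrt{\dfrac{\log(T/\delta)}{2N_{t,B}}}\Big\},&N_{t,B}>0,\\[2mm]
W_t/2,&N_{t,B}=0.
\end{cases} \tag{5}
$$

**Binary construction.** Assume that $w_t=\xi_{t+1}$ is Bernoulli$(p_t)$ and independent of $\xi_{1:t}$. Suppose that $\Delta_t(a)=H_t(a,1)-H_t(a,0)$ lies in a fixed interval $[\underline\Delta_t,\overline\Delta_t]$ for all $a\in\mathcal A_t$. With the calibration frequency $\widehat p_t$, take $\widehat Q_t(a,z)=H_t(a,0)+\widehat p_t\Delta_t(a)$ and
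$$
\kappa=r\,\|b(\xi)\|_2,\qquad r=\sqrt{\frac{\log(1/\delta)}{2N}},\qquad
b_t(\xi)=\max\big\{\Delta_t(a_t^{\widehat\pi})-\underline\Delta_t,\ \overline\Delta_t-\Delta_t(a_t^{\widehat\pi})\big\}. \tag{6}
$$

### 5.2 What the comparison guarantees

**Theorem 2** (Calibration without uniformity)**.** *In either construction, every measurable statistic satisfying (4) satisfies (C1), with $\mathcal E_{\rm cal}=\{\mu_G\ge J(\widehat\pi)-V^\star\}$.*

The proof in Appendix B.1 substitutes a nearly optimal policy for $x$ in (4). This policy is unknown, but it does not depend on the calibration data. After averaging over a fresh path, its estimation error at each stage is a single sum of independent terms.

**The original statistics are included.** The radius in equation (21) of FPH adds a nonnegative query-discretization term inside the minimum in (5). It also replaces $\log(T/\delta)$ by $\log(2R/\delta)$, where $R\ge T$ counts triples of stage, cell, and representative query. Their binary correction uses (6) with the larger radius
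$$
r_2=\sqrt{\frac{T+2\sqrt{T\log(1/\delta)}+2\log(1/\delta)}{4N}}.
$$
Both of their corrections are therefore at least ours, and their statistics satisfy (4). For the values $T=18$ and $\delta=0.025$ in their reservoir study, $r/r_2\approx0.42$.

Their range bounds do not require accurate calibration (Appendix B.2), so (C2) holds on our event. Fresh evaluation paths and i.i.d. solver seeds give (C3). Theorems 1 and 2 thus prove coverage for both complete procedures.

**Where is uniformity still used?** The perfect-information optimizer can exploit estimation errors at other queries. Doing so lowers the benchmark and enlarges the report, which affects tightness but cannot harm coverage. FPH use uniform error control to bound the width of their certificate. We make no corresponding width claim for the smaller corrections (5) and (6).

## 6 Conclusion

Selected-policy coverage requires neither a confidence bound for the variance nor uniform estimation of the penalty. A first-crossing argument lets the evaluation margin depend directly on the observed variance, and a fixed comparison policy reduces calibration to scalar sums. Together they prove the theorem of FPH in full and verify its calibration hypothesis under weaker assumptions.

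## References

Jean-Yves Audibert, Rémi Munos, and Csaba Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

David B. Brown, James E. Smith, and Peng Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proceedings of the American Mathematical Society*, 71(1):36–38, 1978.

Xiequan Fan, Ion Grama, and Quansheng Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20(1):1–22, 2015.

Lanran Fang, Hyuk Park, and Grani A. Hanasusanto. Differentiating through moving recourse: Feasible policy optimization and finite-sample certification for multistage stochastic programs. Manuscript.

Norbert Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14(4):451–467, 2005.

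Vincent Guigues, Anatoli Juditsky, and Arkadi Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 32(5), 2017. arXiv:1601.07592.

Pratham Gupta, Alhad Sethi, and Shubhada Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

Wai-Kei Mak, David P. Morton, and R. Kevin Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24(1–2):47–56, 1999.

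Diego Martinez-Taboada and Aaditya Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.

Andreas Maurer. Concentration inequalities for functions of independent variables. *Random Structures & Algorithms*, 29(2):121–138, 2006.

Andreas Maurer and Massimiliano Pontil. Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*, 2009. arXiv:0907.3740.

Jiahao Ming, Aaditya Ramdas, Yi Shen, Ruodu Wang, and Ian Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

C. M. Newman and A. L. Wright. Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59:361–371, 1982.

L. C. G. Rogers. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, 46(3):1116–1132, 2007.

Weizhen Wang and Linda H. Zhao. Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference*, 110:75–96, 2003.

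Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

Yifan Zhu and John C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## Guide to the appendices

Appendix A is the complete proof of the coverage theorem. Appendix B verifies its hypotheses for the two constructions. Neither appendix relies on a result from the references.

## A Certification: Proofs

### A.1 Proof of Lemma 1

Let $M_i(\lambda)\ge0$ be the product with its $i$th factor omitted, so that $M'=\sum_i(Y_i-1)M_i$. Define
$$
I(\lambda)=\mathbf 1\Big\{\max_{[0,\lambda]}M<1/\alpha\Big\},\qquad
I_i(\lambda)=\mathbf 1\Big\{\max_{[0,\lambda]}M_i<1/\alpha\Big\}.
$$
If $Y_i\ge1$, then $M\ge M_i$ on $[0,1]$, and hence $I\le I_i$. If $Y_i\le1$, both inequalities reverse. In either case, $(Y_i-1)I\le(Y_i-1)I_i$.

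The polynomial $M$ starts at $M(0)=1$. Thus $1+\int_0^1IM'\,d\lambda$ equals $1/\alpha$ if $M$ reaches that level on $[0,1]$, and equals $M(1)\ge0$ otherwise. Consequently,
$$
\frac1\alpha\,\mathbf 1\Big\{\max_{[0,1]}M\ge\frac1\alpha\Big\}
\le1+\int_0^1IM'\,d\lambda
\le1+\sum_{i=1}^n(Y_i-1)\int_0^1I_iM_i\,d\lambda .
$$
The $i$th integral on the right lies in $[0,1/\alpha]$ and does not involve $Y_i$. By independence, each summand has mean zero. Taking expectations proves the lemma. $\square$

### A.2 Proof of Proposition 1

If $\mu_G=B_G$, then every $G_i$ equals $B_G$ almost surely and (1) holds. Otherwise, the variables $Y_i=(B_G-G_i)/(B_G-\mu_G)$ satisfy the conditions of Lemma 1. Write $\overline Y$ for their average, $V=n^{-1}\sum_i(Y_i-\overline Y)^2$, and $\varepsilon=\log(1/\alpha)/n$.

Substitute $\lambda=1/(1+c)$ in Lemma 1. With probability at least $1-\alpha$,
$$
\frac1n\sum_i\log\frac{Y_i+c}{1+c}\le\varepsilon\qquad\text{for all }c>0. \tag{A.1}
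$$
Fix $c>0$ and put $m=\overline Y+c\ge c$. For every $y\ge c$,
$$
\log\frac ym=\frac{y-m}{m}-\int_m^y\frac{s-m}{ms}\,ds\ge\frac{y-m}{m}-\frac{(y-m)^2}{2cm},
$$
because $s\ge c$ between $m$ and $y$. Averaging over $y=Y_i+c$ cancels the linear term. Also, $\log u\ge1-1/u$ gives $\log\frac{m}{1+c}\ge(\overline Y-1)/m$. Hence (A.1) implies
$$
\frac{\overline Y-1}{m}-\frac{V}{2cm}\le\varepsilon,
\qquad\text{that is,}\qquad
\overline Y-1\le\varepsilon\overline Y+\varepsilon c+\frac{V}{2c}.
$$
Taking the infimum over $c>0$ yields $\overline Y-1\le\varepsilon\overline Y+\sqrt{2V\varepsilon}$. Multiplying by $B_G-\mu_G$ gives (1). $\square$

### A.3 Proof of Theorem 1

The other margin needs the following classical inequality, which we include with its standard proof.

**Lemma A.1** (Hoeffding, 1963)**.** *Let finitely many independent variables $X_j$ lie in intervals of lengths $\rho_j$. For $L>0$,*
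$$
\mathbb P\Big\{\sum_j(X_j-\mathbb EX_j)>\|\rho\|_2\sqrt{L/2}\Big\}\le e^{-L}.
$$

*Proof.* The case $\rho=0$ is trivial. The function $\psi_j(\theta)=\log\mathbb Ee^{\theta(X_j-\mathbb EX_j)}$ has $\psi_j(0)=\psi_j'(0)=0$. Its second derivative is the variance of $X_j$ under a tilted law on the same interval. That variance is at most the mean squared distance to the midpoint, hence at most $\rho_j^2/4$. Thus $\psi_j(\theta)\le\theta^2\rho_j^2/8$. For $\theta>0$, Markov's inequality bounds the probability by $\exp\big(\theta^2\|\rho\|_2^2/8-\theta\|\rho\|_2\sqrt{L/2}\big)$. Take $\theta=\sqrt{8L}/\|\rho\|_2$. $\square$

*Proof of Theorem 1.* Condition on $\mathcal G_{\rm cal}$ and work on $\mathcal E_{\rm cal}$. By (C2) and (C3), the $G_i$ are i.i.d. in a fixed interval of length $W_G$.

Lemma A.1, with $X_i=-G_i/n$ and $L=\log(2/\alpha)$, shows that $\mu_G>\overline G+R_{\rm H}(\alpha)$ has probability at most $\alpha/2$. Since $\widehat\sigma^2\le S_G^2$ and $B_G-\overline G\le W_G$, we have $R_*(\alpha/2)\le R_{\rm EB}(\alpha)$. By Proposition 1, $\mu_G>\overline G+R_{\rm EB}(\alpha)$ also has probability at most $\alpha/2$.

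Outside these two events, (C1) gives
$$
J(\widehat\pi)-V^\star\le\mu_G\le\overline G+\min\{R_{\rm H}(\alpha),R_{\rm EB}(\alpha)\}.
$$
Averaging over calibration and adding $\mathbb P(\mathcal E_{\rm cal}^c)\le\delta$ proves (2). Rounding upward or reporting $+\infty$ only increases the bound, so (3) follows. The last claim uses Proposition 1 alone, at level $\alpha$. $\square$

## B Calibration: Proofs and Range Bounds

### B.1 Proof of Theorem 2

Let $\mathbb E_\xi$ average over a fresh path and solver seed, with the calibration sample held fixed. Taking $x=x^{\widehat\pi}$ in (4) shows that $G\ge0$, so $\mu_G=\mathbb E_\xi G$ is well defined.

**1. Reduce to one comparison policy.** Fix $\pi\in\Pi$ and define
$$
e_t=(\widehat Q_t-Q_t)(a_t^\pi,z_t)-(\widehat Q_t-Q_t)(a_t^{\widehat\pi},z_t).
$$
Under either policy, the query $a_t$ is determined by $\xi_{1:t}$. The increment $Q_t(a_t,z_t)-H_t(a_t,\xi_{t+1})$ is bounded in both constructions, and it has mean zero by the definition of $Q_t$. Taking $x=x^\pi$ in (4) and averaging therefore gives
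$$
\mu_G\ge J(\widehat\pi)-J(\pi)+\mathbb E_\xi\kappa-\sum_t\mathbb E_\xi e_t .
$$
It suffices to prove, for each fixed $\pi$, that
$$
\mathbb P\Big\{\sum_t\mathbb E_\xi e_t>\mathbb E_\xi\kappa\Big\}\le\delta. \tag{B.1}
$$
Indeed, choose deterministic policies $\pi_k$ with $J(\pi_k)\downarrow V^\star$. Each event $\{\mu_G<J(\widehat\pi)-J(\pi_k)\}$ then has probability at most $\delta$. These events increase to $\{\mu_G<J(\widehat\pi)-V^\star\}$, so it too has probability at most $\delta$.

**2. Prove (B.1) for the binary construction.** Put $\gamma_t=\mathbb E_\xi[\Delta_t(a_t^\pi)-\Delta_t(a_t^{\widehat\pi})]$. These numbers do not depend on the calibration sample, and Jensen's inequality gives $\|\gamma\|_2\le\mathbb E_\xi\|b(\xi)\|_2$. Moreover,
$$
\sum_t\mathbb E_\xi e_t=\sum_{t=1}^T\sum_{i=1}^N\frac{\gamma_t}{N}(w_t^i-p_t).
$$
The terms are independent and centered, with range lengths $|\gamma_t|/N$. By Lemma A.1 with $L=\log(1/\delta)$, their sum is at most $r\|\gamma\|_2\le\mathbb E_\xi\kappa$ with probability at least $1-\delta$.

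**3. Prove (B.1) for the band construction.** Fix $t$ and condition on $z_t^1,\dots,z_t^N$. The cell counts and $\beta_t$ are now fixed. The observations $w^i=\xi_{t+1}^i$ are independent, with laws $\overline K_t(\cdot\mid z_t^i)$, and $\mathbb E$ below refers to these laws.

If a cell is empty or has $\beta_t=W_t$, the response range alone gives $e_t\le2\beta_t(z_t)$ almost surely on that cell. Let $\mathcal B$ collect the other cells. For $B\in\mathcal B$, set $q_B=\mathbb P\{z_t\in B\}$ and
$$
g_B(w)=\mathbb E_\xi\Big[\mathbf 1\{z_t\in B\}\big(H_t(a_t^\pi,w)-H_t(a_t^{\widehat\pi},w)\big)\Big].
$$
Then $|g_B(w^i)|\le q_BW_t$ almost surely. By Fubini's theorem, $\mathbb Eg_B(w^i)$ is the same expression with $Q_t(\cdot,z_t^i)$ in place of $H_t(\cdot,w)$. When $z_t^i\in B$, replacing $z_t^i$ by $z_t$ changes it by at most $2q_BL_{z,t}h^{\tau_t}$. The definition of $\widehat Q_t$ now gives
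$$
\mathbb E_\xi\big[\mathbf 1\{z_t\in B\}\,e_t\big]\le2q_BL_{z,t}h^{\tau_t}+\sum_{i:\,z_t^i\in B}\frac{g_B(w^i)-\mathbb Eg_B(w^i)}{N_{t,B}}.
$$

Sum over $B\in\mathcal B$. Each index $i$ occurs at most once, so the centered terms are independent. They lie in intervals of lengths $\rho_i=2q_BW_t/N_{t,B}$, and
$$
\|\rho\|_2=2W_t\Big(\sum_{B\in\mathcal B}\frac{q_B^2}{N_{t,B}}\Big)^{1/2}\le\sum_{B\in\mathcal B}\frac{2q_BW_t}{\sqrt{N_{t,B}}}.
$$
Apply Lemma A.1 with $L=\log(T/\delta)$, and add the cells outside $\mathcal B$. By (5), we obtain $\mathbb E_\xi e_t\le2\mathbb E_\xi\beta_t(z_t)$ with conditional probability at least $1-\delta/T$. Removing the conditioning and taking a union bound over $t$ proves (B.1). No independence across stages is used. $\square$

### B.2 The certified ranges

We check that the ranges used by FPH hold whether or not the estimates are accurate. The bounds below apply with their radii or with ours.

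For the band construction, suppose that $|c_t|\le C_t$ and that the certified inner lower bound is within $\varepsilon_{\rm IP}$ of the infimum. Since $\widehat Q_t$ and $H_t$ lie in the same interval, $|\widehat F|\le\sum_t(C_t+W_t)$. Hence
$$
0\le G\le2\sum_t\Big(C_t+W_t+\sup_z\beta_t(z)\Big)+\varepsilon_{\rm IP}.
$$

For the binary construction, a certified bound $0\le D\le B_{\rm raw}$ is an input. Each $b_t$ lies between half the length and the full length of $[\underline\Delta_t,\overline\Delta_t]$. With $K=r\|\overline\Delta-\underline\Delta\|_2$, it follows that
$$
K/2\le G\le B_{\rm raw}+K.
$$

Any prescribed upward rounding error is added to the upper endpoint. Both ranges hold for almost every calibration sample, which gives (C2).
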